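# A Shapley–Folkman Theorem for Stochastic Multiclass Staffing and Scheduling with Arbitrarily Many Server Types

Claude

*Autonomous unpublished manuscript*

We bound the integrality gap of the two-stage stochastic integer program for multiclass staffing and scheduling, in which demand is random, service rates are known, and a linear program allocates servers to customers. Every employee may have individual rates and individual permitted schedules. Suppose that there are $J$ classes and $T$ periods, that each server's skills lie within one of $m$ sets of at most $k$ classes, and that schedules have at most $\ell$ working periods. Suppose also that the first-stage constraints are headcount bounds and a fixed number of inequalities with bounded integer coefficients. Then replacing the first-stage set by its convex hull lowers the optimal value by $O_k(T\sqrt{\ell Jm})$ server-periods' worth of service. The bound does not depend on the number of server types, the number of scenarios, or the volume. Its order is attained for $k=2$, even after all single-period cuts are added. For one period, unrestricted skills, and only headcount bounds, the worst-case gap is $J!/\pi^J$ up to a polynomial factor. If each demand, given the others, falls in any unit interval with probability at most $1/\sigma$, the additive gap is $O(\sigma^{-1+\eta})$ for every $\eta>0$, again uniformly in the number of server types.

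*Key words:* workforce scheduling; stochastic integer programming; integrality gap; discrepancy theory

## 1. Introduction

A service system must commit whole employees to schedules before it knows its demand. The resulting stochastic integer programs are hard to solve, while their continuous relaxations are tractable. The gap between the two determines how much can be lost by planning with the relaxation, and how much work is left for cuts and branching.

Bodur and Luedtke (2017) formulated multiclass staffing and shift scheduling as a single two-stage stochastic integer program. They strengthened its Benders cuts by mixed-integer rounding (MIR) and asked when the relaxation is accurate without such help. They showed that the relative gap is $O(1/\rho)$ when a fixed system is scaled by a factor $\rho$, provided the constraints are of covering type or totally unimodular. Their test instances satisfy neither condition, yet the gaps they report fall faster than $1/\rho$.

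These bounds have a further limitation: they allow a loss of about one server per type. Employees differ in speed (Gans et al. 2010) and in availability. A model that records these differences, as it must if it is to assign individuals to shifts, has as many types as employees. The bounds are then of the order of the whole cost.

For deterministic problems the Shapley–Folkman lemma resolves this difficulty, because it bounds the gap by the number of coupling constraints. A stochastic program has a copy of those constraints in every scenario, so that bound grows with the number of scenarios. Rounding $N$ employees independently avoids this dependence but can lose order $\sqrt N$. For general two-stage programs a loss of that order is unavoidable (Section 5.3).

We show that the staffing model, with known service rates, suffers from neither dependence. Assume that the first-stage constraints are headcount bounds and a fixed number of inequalities with bounded integer coefficients, and relax them to their convex hull. Measure cost in units of the most that one server can save in one period. With $J,T,m,k,\ell$ as in the abstract, we prove the following.

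1. Every fractional plan can be rounded with an expected error of $O_k(\sqrt{\ell Jm})$ per period, *simultaneously for all demand vectors* (Theorem 1). For shifts with a bounded number of breaks, $\sqrt\ell$ can be replaced by $1+\log\ell$.
2. If each demand is conditionally spread over a range of order $\sigma$, the additive gap is $O(\sigma^{-1+\eta})$ for fixed $J$, $T$, and $\ell$ (Theorem 2). When $\sigma$ and the optimal cost are proportional to the volume $\rho$, the relative gap is $O(\rho^{-2+\eta})$, however many types there are.
3. The order $T\sqrt{\ell Jm}$ is attained with two skills per server. It persists after all single-period cuts are added, including the MIR cuts of Bodur and Luedtke (Theorem 3).
4. For one period, unrestricted skills, and only headcount bounds, the worst gap over all workforces and demand distributions is $J!/\pi^J$ up to a factor polynomial in $J$ (Theorem 4).

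The first two results extend to arbitrary nonnegative costs of assigning servers to classes, with a different constant in the first and exponent $1/3$ in place of $1$ in the second. They therefore also cover stochastic capacitated facility location with shortage penalties, a fixed number of markets, and any number of sites.

The proofs rest on a property of Benders cuts. Form the matrix with a row for every dual solution and a column for every possible server type, whose entries are the cut coefficients. This matrix has infinite rank when $J\ge2$, so dimension counting does not apply. We show that it nevertheless factors through a Hilbert space with bounded norms. Vector balancing then replaces dimension counting.

Section 2 discusses earlier work and Section 3 states the model. Section 4 proves the upper bounds, and Section 5 constructs the matching instances.

## 2. Literature review

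The linear programming model of service quality is due to Harrison and Zeevi (2005). Kim and Mehrotra (2015) and Bodur and Luedtke (2017) use MIR inequalities in integrated staffing and scheduling, and Bodur et al. (2017) study split cuts for general programs with continuous recourse. The closest gap bounds are Propositions 1 and 2 of Bodur and Luedtke. In additive form, the first is the sum of the costs of all schedules of all types. The second is $T$ times the sum, over types, of the value of one server-period.

Gap bounds based on the Shapley–Folkman lemma go back to Starr (1969) and Aubin and Ekeland (1976). Birge and Dempster (1996) apply this reasoning to stochastic scheduling, where the bound depends on the number of scenarios. Kerdreux et al. (2017) give an approximate version of the lemma. Bonnans et al. (2023) remove the dependence on the dimension of the coupling by independent randomization, assuming a smooth objective. Dey et al. (2026) bound the gap of randomly generated two-stage packing programs. Theorem 1 assumes neither smoothness nor random instance data. We know of no earlier bound for this model that is uniform in both types and scenarios.

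Geometrically, we round a weighted Minkowski sum of simplices whose vertices lie on the coordinate axes. The shape matters. The lower bounds of Bourgain et al. (1989) on approximating balls by zonotopes rule out a bounded rounding error for sums of general segments in dimension five or more.

Our tools come from discrepancy theory. We use the Gram–Schmidt walk of Bansal et al. (2019), a constructive form of a theorem of Banaszczyk (1998). Combining such results with a factorization is a known method (Matoušek et al. 2020, Phillips and Tai 2020). Merging feasible solutions through exchanges follows the swap rounding of Chekuri et al. (2010). Section 5.2 uses the determinant bound of Lovász et al. (1986) and the tensor-power argument of Matoušek et al. (2020). The new ingredients are the factorizations of Section 4.1, their use for recourse functions, and the instances of Section 5.

## 3. Problem formulation

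There are $I$ server types, $J$ customer classes, and $T$ periods. Type $i$ has a finite list of schedules. Schedule $s$ costs $c_{is}\ge0$, and $a_{ist}\in\{0,1\}$ indicates whether it includes period $t$. The decision $x_{is}$ is the number of type $i$ servers on schedule $s$, and $x$ must lie in a nonempty set $X$ of nonnegative integer vectors. The staffing vector $y_t(x)$ has components $\sum_s a_{ist}x_{is}$.

Demand in period $t$ is a random vector $\Lambda_t\in\mathbb R^J_+$ with finite mean. The objective is

$$F(x)=\sum_{i,s}c_{is}x_{is}+\sum_t\mathbb E\,Q(y_t(x),\Lambda_t),\tag{1}$$

where

$$Q(y,\lambda)=\min_{v,w\ge0}\Big\{\sum_jp_jw_j+\sum_{i,j}b_{ij}v_{ij}:\ \sum_i\mu_{ij}v_{ij}+w_j=\lambda_j\ \ \forall j,\quad \sum_jv_{ij}\le y_i\ \ \forall i\Big\}.\tag{2}$$

The penalties $p_j>0$, service rates $\mu_{ij}\ge0$, and handling costs $b_{ij}\ge0$ are deterministic. The model of Bodur and Luedtke is the case $b=0$, with their objective weight absorbed into $p$. We compare

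$$\nu_{\rm IP}=\inf_{x\in X}F(x)\qquad\text{and}\qquad\nu_{\rm LP}=\inf_{x\in\operatorname{conv}(X)}F(x).$$

If the constraints defining $X$ are totally unimodular with integer right-hand sides, $\nu_{\rm LP}$ is the ordinary LP bound. This places no condition on the shift patterns $a_{ist}$.

Let $U=\max_{i,j}p_j\mu_{ij}$, which we assume is positive. We measure cost in units of $U$ and class $j$ demand in units of $U/p_j$. Thus **$p_j=1$ and $\mu_{ij}\le1$ from now on.** Linear programming duality gives

$$Q(y,\lambda)=\max_{\gamma\in[0,1]^J}\Big\{\gamma\cdot\lambda-\sum_iy_ih_i(\gamma)\Big\},\qquad h_i(\gamma)=\max_j\,(\mu_{ij}\gamma_j-b_{ij})^+.\tag{3}$$

Negative prices $\gamma_j$ can be omitted because $\lambda\ge0$ and $b\ge0$. The numbers $h_i(\gamma)$ are the coefficients of the Benders cuts. The MIR cuts of Bodur and Luedtke are valid inequalities for the single-period sets

$$Z_t=\{(z,y)\in\mathbb R\times\mathbb Z_+^I:\ z\ge\mathbb E\,Q(y,\Lambda_t)\}.$$

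Our bounds involve three features of an instance.

*Skills.* There are $m$ sets of at most $k$ classes, with $k\ge2$, such that each skill set $\{j:\mu_{ij}>0\}$ is contained in one of them. One can always take $m=1$ and $k=\max\{J,2\}$. The long chain has $m=J$ and $k=2$.

*Shifts.* Each schedule has at most $\ell\ge1$ working periods, arranged in at most $\omega\ge1$ uninterrupted stretches. We put

$$\kappa=\min\{\sqrt\ell,\ \sqrt{2\omega}\,(1+\log_2\ell)\}.$$

*Exchanges.* A number $g\ge1$ is an *exchange bound* for $X$ if, for all $x,x'\in X$, we can write $x'-x=\delta^1+\dots+\delta^n$ so that $\|\delta^l\|_1\le g$ for all $l$, and $x+\sum_{l\in A}\delta^l\in X$ for every subset $A$.

LEMMA 1. *Let $X$ be defined by lower and upper bounds on the headcounts $\sum_sx_{is}$ and by $r$ further linear inequalities with integer coefficients in $[-\Delta,\Delta]$. Then $X$ has an exchange bound depending only on $r$ and $\Delta$. One can take $g=2$ if $r=0$, and $g=4$ if there is one further inequality with coefficients in $\{0,1\}$.*

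*Proof.* Within each type, pair unit increases in $x'-x$ with unit decreases until only one sign remains. This writes $x'-x$ as a sum of moves of norm at most 2. Any subset of the moves keeps every variable and every headcount between its values at $x$ and $x'$.

Each move changes the $r$ further left-hand sides by a vector in $\mathcal W=\mathbb Z^r\cap[-2\Delta,2\Delta]^r$. Let $O$ be a closed orthant containing the total change. By Gordan's lemma, the monoid $\{n\in\mathbb Z_+^{\mathcal W}:\sum_wn_ww\in O\}$ is finitely generated. The moves can therefore be partitioned into groups, of size bounded in terms of $r$ and $\Delta$, whose changes each lie in $O$. Any union of groups keeps each left-hand side between its values at $x$ and $x'$.

For a single 0–1 row the changes are $0$ or $\pm1$, and it suffices to pair opposite signs. □

The test instances of Bodur and Luedtke have headcount bounds and one limit on part-time staff. These constraints are totally unimodular, and $g=4$ is an exchange bound.

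Throughout, $C$ and $c$ denote positive absolute constants.

## 4. Rounding methodology

For a fractional plan $\hat x$ and an integer plan $x$, define

$$W_t(\gamma)=\sum_{i,s}(x_{is}-\hat x_{is})\,a_{ist}\,h_i(\gamma).$$

By (3), for every $\lambda$,

$$|Q(y_t(x),\lambda)-Q(y_t(\hat x),\lambda)|\le\max_\gamma|W_t(\gamma)|.\tag{4}$$

We first factor the functions $h_i$. We then construct a rounding that balances the factors, and use it to bound $W_t$.

### 4.1. Factorization of the Benders coefficients

A family of functions on $[0,1]^k$ has a *$(\beta,\Gamma)$-factorization* if its members $h$ can be assigned vectors $\phi_h$ in a real Hilbert space, with $\|\phi_h\|\le1$, so that the following holds. For all $\gamma,\gamma'$ there is a vector $u$, independent of $h$, such that

$$h(\gamma)-h(\gamma')=\langle\phi_h,u\rangle\ \text{ for all }h,\qquad\|u\|\le\Gamma\,\|\gamma-\gamma'\|_\infty^\beta.$$

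At the cost of a factor $k$ in $\Gamma$, it suffices to treat pairs that differ in one coordinate.

PROPOSITION 1. *For $0<\beta<1/2$, the family of all functions $h(\gamma)=\max_{l\le k}(\mu_l\gamma_l-b_l)^+$ with $\mu\in[0,1]^k$ and $b\ge0$ has a $(\beta,\Gamma)$-factorization, where $\Gamma$ depends only on $k$ and $\beta$.*

*Proof.* For $s\in[0,1]$, let $\tau_l(s)=(s+b_l)/\mu_l$ if $s+b_l<\mu_l$, and $\tau_l(s)=1+s$ otherwise. Then $h(\gamma)\le s$ exactly when $\gamma_l\le\tau_l(s)$ for all $l$. Let $P_h$ be the law of $\tau(s)\in[0,2]^k$ for uniform $s$. Each one-dimensional marginal of $P_h$ has density at most 1, and

$$h(\gamma)=1-P_h\Big(\prod_l[\gamma_l,2]\Big).$$

Suppose that $\gamma$ and $\gamma'$ differ only in coordinate $j$, with $\delta=\gamma_j-\gamma'_j>0$. Then $h(\gamma)-h(\gamma')=P_h(R)$ for the box $R=[\gamma_j',\gamma_j)\times\prod_{l\ne j}[\gamma_l,2]$.

For $r\in\mathbb Z_+^k$, a dyadic box of *shape* $r$ has side lengths $2^{-r_l}$. Write $|r|=\max_lr_l$. By the bound on the marginals, every such box has mass at most $2^{-|r|}$. Hence

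$$\sum_{B\text{ of shape }r}P_h(B)^2\le2^{-|r|}.$$

Up to a null set, an interval in $[0,2]$ is a disjoint union of dyadic intervals of lengths $1,\frac12,\frac14,\dots$, with at most two of each length. Taking products partitions $R$ into dyadic boxes, up to a set that is null for every $P_h$. At most $2^k$ boxes have any one shape, and every shape used satisfies $2^{-|r|}\le\delta$.

Fix $\beta'\in(\beta,1/2)$. Index coordinates by dyadic boxes, and for $B$ of shape $r$ set

$$\phi_h(B)=2^{\beta'|r|}P_h(B),\qquad u(B)=2^{-\beta'|r|}\,\mathbf 1\{B\text{ is in the partition of }R\}.$$

Then $\langle\phi_h,u\rangle=P_h(R)$, and

$$\|\phi_h\|^2\le\sum_r2^{-(1-2\beta')|r|},\qquad\|u\|^2\le2^k\delta^{2\beta}\sum_r2^{-2(\beta'-\beta)|r|}.$$

Both series converge. Rescaling gives $\|\phi_h\|\le1$. □

Without handling costs, a Fourier argument doubles the range of exponents. It also gives a constant that Section 5.2 shows to be nearly best possible.

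PROPOSITION 2. *For $k\ge2$ and $0<\beta<1$, the family of all functions $h(\gamma)=\max_{l\le k}\mu_l\gamma_l$ with $\mu\in[0,1]^k$ has a $(\beta,\Gamma)$-factorization, where $\Gamma$ depends only on $k$ and $\beta$. For $\beta=1/k$ one can take $\Gamma\le Ck^{5/2}\,k!\,\pi^{-k}$.*

*Proof.* Put $\theta=\min\{\beta,(1-\beta)/(k-1)\}$. Fix a coordinate $j$ and a set of coordinates $A\ni j$ of size $q\ge2$. Let $\theta_j=\beta$, and let $\theta_l=(1-\beta)/(q-1)$ for the other $l\in A$. These numbers are at least $\theta$ and sum to 1.

Write $z_l=\theta_l+\mathrm i\xi_l$. Integrals below are over the hyperplane $\sum_{l\in A}\xi_l=0$, and $d\xi$ is Lebesgue measure in any $q-1$ of the coordinates.

*Step 1: a finite measure.* We claim that the measure

$$dP_{j,A}=3(2\pi)^{1-q}\,|z_j|^\beta\prod_{l\in A}|z_l|^{-1}\,d\xi$$

has total mass at most

$$3e\,\theta^{-1}\,q!\,\big(\pi(1-\beta)\big)^{1-q}.\tag{5}$$

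Split the hyperplane into $q$ regions according to which $|z_l|$ is largest. In each region, use the other $q-1$ coordinates as variables, and put $r_l=\max\{\theta,|\xi_l|\}$ for these. Then

$$|z_j|^\beta\prod_{l\in A}|z_l|^{-1}\le(\max r_l)^{\beta-1}\prod r_l^{-1}.$$

Under the measure $\prod r_l^{-1}d\xi$, the set $\{\max r_l\le\theta e^s\}$ has mass $(2+2s)^{q-1}$ for $s\ge0$. The integral over one region is therefore at most

$$\theta^{\beta-1}\int_0^\infty(1-\beta)e^{-(1-\beta)s}(2+2s)^{q-1}ds\le\frac{e\,2^{q-1}(q-1)!}{\theta\,(1-\beta)^{q-1}}.$$

Summing over the regions proves (5).

*Step 2: a formula for the minimum.* For $t_l\ge0$,

$$\min_{l\in A}t_l=(2\pi)^{1-q}\int\prod_{l\in A}\frac{t_l^{z_l}}{z_l}\,d\xi.\tag{6}$$

Both sides vanish if some $t_l=0$. Otherwise let $f_l(s)=e^{\theta_ls}\mathbf 1\{s\le\ln t_l\}$. Then $\int f_l(s)e^{\mathrm i\xi_ls}ds=t_l^{z_l}/z_l$ and $\int\prod_lf_l=\min_lt_l$, so (6) is the convolution formula for the Fourier transform of a product.

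To justify that formula, convolve each $f_l$ with a Gaussian and let its variance tend to zero. The left side converges because $f_l\in L^q$. The right side converges by dominated convergence, using (5) and $|z_j|\ge\beta$.

*Step 3: increments.* For $t\in[0,1]$,

$$|1-t^{z_j}|\le\min\{2,\ |z_j|(1-t^\beta)/\beta\}\le\min\{2,\ |z_j|(1-t)/\beta\}\le3|z_j|^\beta(1-t)^\beta.$$

Since $\operatorname{Re}z_j=\beta$, scaling gives $|\gamma_j^{z_j}-(\gamma_j')^{z_j}|\le3|z_j|^\beta|\gamma_j-\gamma_j'|^\beta$. If $\gamma$ and $\gamma'$ differ only in coordinate $j$, then (6) yields

$$\min_{l\in A}\mu_l\gamma_l-\min_{l\in A}\mu_l\gamma_l'=\int\Big(\prod_{l\in A}\mu_l^{z_l}\Big)\,\psi\ dP_{j,A}.$$

Here $\psi$ does not depend on $\mu$, $|\psi|\le|\gamma_j-\gamma'_j|^\beta$, and the product has modulus at most 1. For $A=\{j\}$ the difference is $\mu_j(\gamma_j-\gamma_j')$. This has the same form with a unit point mass, which also satisfies (5).

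*Step 4: from minima to the maximum.* We use

$$\max_lt_l=\sum_{A\ne\emptyset}(-1)^{|A|+1}\min_{l\in A}t_l.$$

Only sets containing $j$ contribute to an increment in coordinate $j$. Since $\binom{k-1}{q-1}q!\le k!/(k-q)!$, their measures have total mass at most

$$M=3e^{1+\pi}\,\theta^{-1}\,k!\,\big(\pi(1-\beta)\big)^{1-k}.$$

Regard $\bigoplus_{j,A}L^2(P_{j,A})$ as a real Hilbert space. Let $\phi_h$ consist of the factors that depend on $\mu$, divided by $\sqrt{kM}$, so that $\|\phi_h\|\le1$. An increment in coordinate $j$ is then represented by a vector of norm at most $\sqrt k\,M|\gamma_j-\gamma'_j|^\beta$. Thus $\Gamma=k^{3/2}M$ works.

For $\beta=1/k$ we have $\theta=1/k$ and $(1-\beta)^{1-k}\le e$, which gives the stated bound. □

### 4.2. Balanced rounding

We use the following theorem of Bansal et al. (2019). Given finitely many vectors $v_l$ of Euclidean norm at most 1, one can sample signs $\varepsilon_l\in\{-1,1\}$ in polynomial time so that

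$$\mathbb E\exp\Big\langle u,\sum_l\varepsilon_lv_l\Big\rangle\le\exp(20\|u\|^2)\quad\text{for all }u.\tag{7}$$

After multiplying all signs by one independent fair sign, we may assume that $\mathbb E\varepsilon_l=0$.

LEMMA 2. *Let $X$ have exchange bound $g$, and let $\hat x\in\operatorname{conv}(X)$. Let $V$ be a linear map into a Hilbert space whose columns have norm at most 1. There is a random $x\in X$, with finite support and $\mathbb Ex=\hat x$, such that*

$$\mathbb E\exp\langle u,V(x-\hat x)\rangle\le\exp(11g^2\|u\|^2)\quad\text{for all }u.$$

*Proof.* We first show how to merge two points $x',x''\in X$. Write $x''-x'=\sum_l\delta^l$ as in the definition of $g$, and apply (7) to the vectors $V\delta^l/g$. The point

$$\tfrac12(x'+x'')+\tfrac12\sum_l\varepsilon_l\delta^l$$

lies in $X$. Its deviation $d$ from the midpoint has mean zero and satisfies $\mathbb E\exp\langle u,Vd\rangle\le\exp(5g^2\|u\|^2)$.

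Choose a finitely supported distribution on $X$ with mean $\hat x$. Place independent samples from it at the leaves of a complete binary tree of depth $n$, and merge upward. Let $x$ be the point at the root and $\bar x$ the average of the leaves.

Then $x-\bar x$ is the sum of the merge deviations, with weight $2^{-r}$ on each of the $2^r$ merges at depth $r$. By successive conditioning, given the leaves, these contribute at most $5g^2\|u\|^2\sum_r2^r4^{-r}\le10g^2\|u\|^2$ to the exponent.

By Hoeffding's lemma, $\bar x-\hat x$ contributes at most $2^{-n-1}R^2\|u\|^2$, where $R$ bounds $\|V(x'-\hat x)\|$ over the support of the leaf distribution. Choose $n$ so that $2^{-n-1}R^2\le g^2$. □

### 4.3. Bounded integrality gap for every demand distribution

THEOREM 1. *Consider the model of Section 3 with parameters $k,m,\kappa$ and exchange bound $g$. For every $\hat x\in\operatorname{conv}(X)$ there is a random $x\in X$ with $\mathbb Ex=\hat x$ such that, in every period $t$,*

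$$\mathbb E\sup_{\lambda\ge0}\big|Q(y_t(x),\lambda)-Q(y_t(\hat x),\lambda)\big|\le B_k\,g\,\kappa\sqrt{Jm}.$$

*The constant $B_k$ depends only on $k$. If $b=0$, one can take $B_k=Ck^3\,k!\,\pi^{-k}$. Consequently, for every demand distribution with finite mean,*

$$\nu_{\rm IP}-\nu_{\rm LP}\le B_k\,g\,\kappa\,T\sqrt{Jm}.$$

*Proof.* We first write $a_{ist}=\langle\chi_{is},\zeta_t\rangle$ with $\|\chi_{is}\|\le\kappa$ and $\|\zeta_t\|=1$.

For the value $\sqrt\ell$, take the indicator vector of the schedule and the $t$th unit vector. For the other value, use dyadic intervals of periods with the $L=1+\lfloor\log_2\ell\rfloor$ smallest lengths. Each schedule is a disjoint union of at most $2\omega L$ of them, and each period lies in exactly $L$. Let $\chi_{is}$ be $\sqrt L$ times the indicator vector of the first collection, and let $\zeta_t$ be $1/\sqrt L$ times that of the second.

Assign each type to one of the $m$ sets that contain its skills. The function $h_i$ depends only on the coordinates in that set. Take a $(\beta,\Gamma)$-factorization from Section 4.1, with vector $\phi_i$ for type $i$. Use one orthogonal copy of the tensor product space for each of the $m$ sets. Let column $(i,s)$ of $V$ be $\kappa^{-1}\phi_i\otimes\chi_{is}$, placed in the copy to which $i$ is assigned. Draw $x$ by Lemma 2.

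Fix $\gamma$ and $\gamma'$, and let $u_1,\dots,u_m$ represent their increments in the $m$ factorizations. Then

$$W_t(\gamma)-W_t(\gamma')=\Big\langle V(x-\hat x),\ \kappa\bigoplus_{l=1}^m u_l\otimes\zeta_t\Big\rangle.$$

With $R=g\kappa\Gamma\sqrt m$, it follows that

$$\mathbb E\,e^{s(W_t(\gamma)-W_t(\gamma'))}\le\exp\big(11s^2R^2\|\gamma-\gamma'\|_\infty^{2\beta}\big)\quad\text{for all }s\in\mathbb R.\tag{8}$$

So $W_t$ has subgaussian increments in the metric $R\|\gamma-\gamma'\|_\infty^\beta$, and $W_t(0)=0$. For $\epsilon\le1$, the cube $[0,1]^J$ is covered by at most $(2\epsilon^{-1/\beta})^J$ balls of radius $R\epsilon$ in this metric. Dudley's entropy inequality (Vershynin 2018, Theorem 8.1.3) gives

$$\mathbb E\max_\gamma|W_t(\gamma)|\le CR\int_0^1\sqrt{J\ln(2\epsilon^{-1/\beta})}\,d\epsilon\le C'R\sqrt{J/\beta},$$

where $C'$ is absolute. In general, use Proposition 1 with $\beta=1/4$. When $b=0$, use Proposition 2 with $\beta=1/k$. Inequality (4) gives the first claim.

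The expected scheduling cost of $x$ equals that of $\hat x$. Hence $\mathbb EF(x)\le F(\hat x)+B_kg\kappa T\sqrt{Jm}$, and some realization of $x$ is at least this good. □

For a long chain with bounded $g$ and a bounded number of breaks, the loss is $O(1+\log\ell)$ per class and period, even if no two employees are alike.

The estimate is uniform in $\lambda$. The gap bound therefore also holds when the expectation in (1) is replaced by a worst case over any family of demand distributions with uniformly bounded means.

*Computation.* Suppose that $k$ is fixed and that $X$ has only headcount bounds, which allow at most $N$ servers in total. The rounding based on Proposition 1 then takes a number of arithmetic operations polynomial in $N$ and the model size, as follows.

Keep only the boxes with $|r|\le C_k\log(2N)$, where $C_k$ is large enough that the discarded part of each $\phi_i$ has norm at most $1/N$. The discarded part of $V(x-\hat x)$ has mean zero and norm at most 2, so only the constant in (8) changes. The tree in Lemma 2 needs $O(N^2)$ leaves, which can be drawn by systematic sampling within each type. Each merge is one call to the algorithm behind (7).

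### 4.4. Vanishing additive gap for dispersed demand

Call demand *$\sigma$-dispersed*, for $\sigma\ge1$, if the following holds for all $j$ and $t$. Given the other components of $\Lambda_t$, the probability that $\Lambda_{jt}$ lies in any prescribed interval of length 1 is at most $1/\sigma$.

For example, let the arrival rates be $\rho$ times a random vector whose one-dimensional conditional densities are bounded. The rates are then $\sigma$-dispersed with $\sigma$ proportional to $\rho$. So are conditionally independent Poisson counts with these means, because $\int_0^\infty e^{-\rho s}(\rho s)^n/n!\,ds=1/\rho$. The condition concerns the underlying distribution, and a finite sample from it will usually not satisfy it.

THEOREM 2. *Let $X$ have exchange bound $g$, let demand be $\sigma$-dispersed, and let $\eta>0$. If $b=0$, then*

$$\nu_{\rm IP}-\nu_{\rm LP}\le C_{J,\eta}\,(g\kappa)^2\,T\,\sigma^{-1+\eta},$$

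*where $C_{J,\eta}$ depends only on $J$ and $\eta$. For general $b\ge0$, the same bound holds with $\sigma^{-1/3+\eta}$.*

*Proof.* Fix $0<\beta<\beta'$, with $\beta'<1$ if $b=0$ and $\beta'<1/2$ otherwise. Round $\hat x$ independently of demand as in Theorem 1, using $m=1$ and exponent $\beta'$.

Fix $t$ and omit it from the notation. Let $H\ge1$ be the least number such that

$$|W(\gamma)-W(\gamma')|\le H\|\gamma-\gamma'\|_\infty^\beta\quad\text{for all }\gamma,\gamma'.$$

By (8), for every $p\ge2$ the increments of $W$ have $L^p$ norm at most $C\sqrt p\,R\|\gamma-\gamma'\|_\infty^{\beta'}$. Choose $p$ so that $\beta<\beta'-J/p$. The moment form of Kolmogorov's continuity theorem (Revuz and Yor 1999, Theorem I.2.1) gives

$$\mathbb EH^2\le C_{J,\beta,\beta'}(g\kappa)^2.\tag{9}$$

Use (3) to define $\hat Q(\lambda)=Q(y(\hat x),\lambda)$ on all of $\mathbb R^J$. Let $f_\lambda(\gamma)$ be the maximand, and let $\hat\gamma=\hat\gamma(\lambda)$ be a measurable choice of maximizer. Put

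$$L(\lambda)=Q(y(x),\lambda)-\hat Q(\lambda)+W(\hat\gamma).$$

Since $\hat\gamma$ does not depend on $x$, the last term has mean zero. It therefore suffices to bound $\mathbb EL(\Lambda)$.

Fix $x$ and $\lambda$. Let $\gamma$ maximize $f_\lambda-W$, and put $r=\|\gamma-\hat\gamma\|_\infty$. Then

$$0\le L=[W(\hat\gamma)-W(\gamma)]-[f_\lambda(\hat\gamma)-f_\lambda(\gamma)].$$

The second bracket is nonnegative and the first is at most $Hr^\beta$. So both $L$ and the second bracket are at most $Hr^\beta$.

Let $r_0=\sigma^{-1/(2-\beta)}$ and $s=2Hr_0^{\beta-1}\ge2$. Define the second differences

$$D_j=\hat Q(\lambda+s\mathbf e_j)+\hat Q(\lambda-s\mathbf e_j)-2\hat Q(\lambda)\ge0.$$

Choose $j$ with $|\gamma_j-\hat\gamma_j|=r$. Bound one of the first two terms of $D_j$ from below using $\gamma$, and the other using $\hat\gamma$. The better of the two choices gives $D_j\ge sr-Hr^\beta$.

If $r\ge r_0$, then $sr\ge2Hr^\beta$, and so $D_j\ge L$. If $r<r_0$, then $L\le Hr_0^\beta$. In both cases,

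$$L\le Hr_0^\beta+\sum_jD_j.$$

As a function of $\lambda_j$, $\hat Q$ is convex with slopes in $[0,1]$. Its second derivative is thus a measure $P$ of mass at most 1, and $D_j=\int(s-|u-\lambda_j|)^+dP(u)$. Conditioning on the other demands gives $\mathbb E_\Lambda D_j\le s\lceil2s\rceil/\sigma\le3s^2/\sigma$. Therefore

$$\mathbb E_\Lambda L\le Hr_0^\beta+12JH^2r_0^{2\beta-2}/\sigma\le13JH^2\sigma^{-\beta/(2-\beta)}.$$

Apply (9) and sum over $t$. The exponent $\beta/(2-\beta)$ tends to 1 as $\beta\to1$, and to $1/3$ as $\beta\to1/2$. □

The exponent 1 cannot be increased. Take one type, one class, and one period, with rate 1, wage $1/2$, and demand uniform on $[0,\sigma]$ for an odd integer $\sigma$. Then $F(x)=x/2+(\sigma-x)^2/(2\sigma)$ on $[0,\sigma]$, and the gap is $1/(8\sigma)$.

## 5. Worst-case instances

All instances in this section have $b=0$, finitely many scenarios, and only headcount bounds. In particular, $\nu_{\rm LP}$ is the ordinary LP bound.

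### 5.1. Skill sets and shift length

LEMMA 3. *For each $n\ge1$ there is a matrix $G\in\{-1,1\}^{32n\times n}$ such that, for every $\varepsilon\in\{-1,1\}^n$, the entries of $G\varepsilon$ have average absolute value at least $\sqrt n/32$.*

*Proof.* Choose $G$ uniformly at random and fix $\varepsilon$. The entries of $G\varepsilon$ are independent, with second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt n/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than one sixteenth of them do is at most $e^{-n}$. A union bound over the $2^n$ sign vectors completes the proof. □

THEOREM 3. *Let $J$ be even, let $1\le d\le J/2$ be an integer, and put $m=Jd/2$. Let $\ell$ be a multiple of 64 and $T$ a multiple of $\ell$. There is an instance with these parameters and $k=2$ for which*

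$$\nu_{\rm IP}-\nu_{\rm LP}\ge c\,T\sqrt{\ell Jm}.$$

*The same bound holds if the relaxation is strengthened by all valid inequalities for the sets $Z_t$.*

*Proof.* Put $n=\ell/32$, which is even, and take $G$ from Lemma 3. Let the classes be the vertices of a $d$-regular bipartite graph with sides $\mathcal L$ and $\mathcal R$. Divide the horizon into blocks of $\ell$ periods, and identify the periods of each block with the rows of $G$.

For each edge, block, and column of $G$, create a type with exactly one server. This server handles both ends of the edge at rate 1. It has two schedules: the periods of the block where its column is $+1$, and those where it is $-1$. The wage is $3/4$ per period worked.

Let $\hat x$ put weight $1/2$ on every schedule. It staffs each edge at level $n/2$ in each period. An integer plan $x$ staffs edge $e$ at some level $n/2+\delta_{et}$. Within each block, $(\delta_{et})_t=G\varepsilon/2$ for a sign vector $\varepsilon$. Hence

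$$\sum_t|\delta_{et}|\ge T\sqrt n/64\quad\text{for every edge }e.\tag{10}$$

A scenario is a uniformly random subset $B\subseteq\mathcal R$. In each period, every edge contributes demand $n/2$ to its end in $\mathcal R$ if that end is in $B$, and to its end in $\mathcal L$ otherwise. The plan $\hat x$ serves all demand.

Fix $t$ and omit it from the notation. For $j\in\mathcal L$, let $S_j$ be the sum of $\delta_e$ over the edges from $j$ to $\mathcal R\setminus B$. In (3), let $\gamma$ be the indicator vector of $B\cup\{j\in\mathcal L:S_j<0\}$. This gives

$$Q(y(x),\lambda)\ge-\sum_{e\text{ meeting }B}\delta_e+\sum_{j\in\mathcal L}(-S_j)^+.$$

The right side has expectation $-\frac34\sum_e\delta_e+\frac12\sum_j\mathbb E|S_j|$. The first of these terms cancels the wage difference between $x$ and $\hat x$.

The variable $2S_j$ is a constant plus a sum of the $\delta_e$, $e\ni j$, with independent fair signs. By symmetry, the constant cannot lower the expected absolute value. Khintchine's inequality and Cauchy–Schwarz then give

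$$\mathbb E|S_j|\ge\frac1{2\sqrt2}\Big(\sum_{e\ni j}\delta_e^2\Big)^{1/2}\ge\frac1{2\sqrt{2d}}\sum_{e\ni j}|\delta_e|.$$

Summing over $j$ and $t$ and using (10), we obtain

$$F(x)-F(\hat x)\ge\frac{mT\sqrt n}{256\sqrt{2d}}\ge c\,T\sqrt{\ell Jm}.$$

Finally, $y_t(\hat x)$ is the midpoint of two integer staffing vectors that use complementary halves of the $n$ available servers on each edge. Both vectors serve all demand in every scenario. So $(0,y_t(\hat x))\in\operatorname{conv}(Z_t)$, and no single-period cut removes this solution. □

### 5.2. Number of skills

Let $\mathcal G(J)$ be the supremum of $\nu_{\rm IP}-\nu_{\rm LP}$ over all one-period instances with $J$ classes, $b=0$, and only headcount bounds. The number of types, their rates, and the demand distribution are unrestricted.

THEOREM 4. *For $J\ge2$,*

$$c\,J^{-7/2}\,\frac{J!}{\pi^J}\ \le\ \mathcal G(J)\ \le\ C\,J^{7/2}\,\frac{J!}{\pi^J}.$$

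*Proof.* The upper bound is Theorem 1 with $k=J$, $m=\kappa=1$, and $g=2$. For the lower bound, put $d=J-1$, $N=\lfloor e^d\rfloor$, and $n=N^d$.

*Step 1: a large minor.* Let $A$ be the $n\times n$ matrix with $A_{vu}=\mathbf 1\{u\le v\}$ for $u,v\in\{1,\dots,N\}^d$, where the order is componentwise. It is the $d$th tensor power of the $N\times N$ triangular matrix of ones. That matrix has singular values

$$\Big(2\sin\frac{(2q-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi q},\qquad q=1,\dots,N,$$

whose sum is at least $N\ln(N+1)/\pi\ge Nd/\pi$. So the singular values $s_1\ge\dots\ge s_n$ of $A$ sum to at least $n(d/\pi)^d$. Since $\sum_{q\le n}1/q\le1+d^2$, some index $r$ satisfies

$$rs_r\ge\frac{n(d/\pi)^d}{1+d^2}.$$

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $A$ sum to at least $s_r^{2r}$. There are at most $(en/r)^{2r}$ such minors. Thus some $r\times r$ submatrix $A'$ has

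$$D:=|\det A'|^{1/r}\ge\frac{(d/\pi)^d}{e(1+d^2)}.$$

*Step 2: a point that is hard to round.* The set $\{z:\|A'z\|_1<rD/12\}$ has volume $(r/6)^r/r!\le(e/6)^r<2^{-r}$. Its translates by the points of $\{0,1\}^r$ cannot cover the unit cube. Hence there is an $\hat x\in[0,1]^r$ with

$$\|A'(x-\hat x)\|_1\ge rD/12\quad\text{for all }x\in\{0,1\}^r.\tag{11}$$

*Step 3: servers and prices.* Create one optional server for each column $u$ of $A'$, so that $X=\{0,1\}^r$. Its rates are $\mu_{uj}=e^{u_j/N-1}$ for $j\le d$, and $\mu_{uJ}=1$.

For each row $v$ of $A'$, define two price vectors $\gamma^{v,0},\gamma^{v,1}\in[0,1]^J$. Both have $j$th coordinate $e^{-v_j/N}$ for $j\le d$. Their last coordinates are $e^{-1}$ and $e^{-1+1/N}$, respectively.

The maximum of $\mu_{uj}\gamma_j$ over $j\le d$ is at most $e^{-1}$ if $u\le v$, and at least $e^{-1+1/N}$ otherwise. Therefore

$$h_u(\gamma^{v,1})-h_u(\gamma^{v,0})=e^{-1}(e^{1/N}-1)\,A_{vu}.\tag{12}$$

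*Step 4: scenarios and wages.* Create one equally likely scenario for each of the $2r$ price vectors $\gamma$. Its demand $\lambda$ is the output obtained when each server $u$, at level $\hat x_u$, works on a class attaining $h_u(\gamma)$. Then $Q(\hat x,\lambda)=0$ and $\gamma\cdot\lambda=\sum_u\hat x_uh_u(\gamma)$. By (3), $Q(x,\lambda)\ge(-W(\gamma))^+$.

Let the wage of server $u$ be half the average of $h_u(\gamma)$ over the scenarios. For every $x\in X$, (11) and (12) give

$$F(x)-F(\hat x)\ge\frac1{2r}\sum_\gamma\frac{|W(\gamma)|}2\ge\frac1{4r}\sum_v\big|W(\gamma^{v,1})-W(\gamma^{v,0})\big|\ge\frac D{48eN}.$$

The lower bound follows from $N\le e^d$ and $(d/e)^d\ge d!/(e\sqrt d)$. □

### 5.3. Uncertain service rates

The assumption that service rates are known cannot be dropped from Theorem 1.

PROPOSITION 3. *If service rates may depend on the scenario, there are instances with one class, one period, and $I$ optional servers whose gap is at least $\sqrt I/256$.*

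*Proof.* Take $G$ from Lemma 3 with $n=I$. Each row $q$ gives two scenarios, with rates $\mu_i=(1\pm G_{qi})/2$ and demand $\frac12\sum_i\mu_i$. All scenarios are equally likely. Let every wage be $1/4$, and let $\hat x_i=1/2$.

For $x\in\{0,1\}^I$, put $\varepsilon=2x-\mathbf 1$ and $W=\sum_i\mu_i(x_i-\frac12)$. Then $F(x)-F(\hat x)=\frac12\mathbb E|W|$. The two values of $W$ for row $q$ differ by $(G\varepsilon)_q/2$. Lemma 3 therefore gives $\mathbb E|W|\ge\sqrt I/128$. □

## 6. Concluding remarks

With known service rates and a bounded exchange parameter, the cost of integrality in multiclass staffing and scheduling is controlled by the skill sets and the shift patterns. It stays bounded as employees, distinct speeds, and scenarios are added. Individual rostering can therefore be included in the integrated model while its relaxation remains accurate to within a fixed amount per period. In the worst case, cuts derived one period at a time do not reduce the order of the gap.

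Three questions remain open. We do not know whether the factor $\log\ell$ is best possible for shifts with few breaks. We also do not know whether the exponent $1/3$ in Theorem 2 is best possible when there are handling costs. Finally, our results concern the linear programming model of service quality, and we have not bounded the effect of rounding on the underlying queueing system.
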